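\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\XI}{X^{\mathcal{I}}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Convex design of polynomial controllers with exponentially small loss on compact subsets of the region of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how fast the part of the region of attraction lost by a polynomial controller can shrink with the degree. The systems considered are polynomial and input-affine with box input constraints. The state constraint set and the target are bounded open sets, each given by a polynomial inequality. For every compact subset of the region of attraction and all large $k$, one semidefinite program of order at most $k$ yields an admissible polynomial controller of degree at most $k$ that steers the subset to the target except for a volume at most $e^{-ak}$, where $a>0$ depends on the system and the subset. The same program yields an inner approximation of the region of attraction containing the entire subset, even if no smooth controller steers all of it. No controllability or regularity assumption is needed. A planar example shows that the exponential rate cannot be improved. When a deadline and a safety margin are imposed, an exponential lower bound holds for every finite union of balls that no polynomial controller steers entirely. The program is a moment relaxation of the Liouville equation with a negative discount factor.
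\end{abstract}

\section{Introduction}
The region of attraction (ROA) of a target set consists of the initial states from which some admissible input reaches the target in finite time without leaving the state constraint set. In this definition the input is chosen separately for each initial state, whereas in applications one wants a single state feedback given by a formula. The two requirements conflict. States in front of an obstacle must be sent to its left or to its right, and a continuous feedback fails on some of the states in between~\cite{sontag}. Discontinuous or sampled feedback avoids the difficulty~\cite{clss,liliu}, but a polynomial controller in general loses a part of the ROA. The questions are how large this part has to be and whether convex optimization can make it that small.

This work answers both questions on compact subsets of the ROA, up to the constant in the exponent. We consider polynomial input-affine systems with box input constraints whose state constraint and target sets are bounded and each defined by a strict polynomial inequality. Write $X_0$ for the ROA and $X_0^u$ for the ROA of the closed loop with a controller~$u$. For every compact $K\subset X_0$ and all large $k$, a semidefinite program (SDP) of order at most $k$ provides an admissible polynomial controller $u$ and a polynomial superlevel set $\XI$ in the state constraint set, both of degree at most $k$, such that
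\begin{equation}\label{eq:intro}
K\subset \XI\subset X_0,\qquad \vol(\XI\setminus X_0^u)\le e^{-ak}.
\end{equation}
Here $a>0$ depends on the system and on $K$. The set $K$ enters only through a scalar resolution parameter, which has to be small enough.

The starting point is the procedure of Korda, Henrion and Jones~\cite{khj}, which builds on~\cite{sicon,roa,inner,mvtt}. It extracts a controller from a moment relaxation and then approximates the closed-loop ROA from inside. Convergence to $X_0$ was left open there, because only a weak form of convergence was known for the extracted controllers. We change both the relaxation and the extraction. The results compare with earlier work as follows:
\begin{itemize}
\item The closed-loop guarantee is exponential in the relaxation order (Theorem~\ref{thm:main} and Corollary~\ref{cor:exp}). The rational controllers of~\cite{khj16} are asymptotically optimal, with no rate, under the assumption that suitable nearly optimal Lipschitz controllers exist. The rates of~\cite{khj17,stl} concern optimal values of relaxations and are at best polynomial. The closed-loop bounds of~\cite{jp,kv} require regularity of a value function. We make no assumption of either kind.
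\item The inner approximations eventually contain every compact subset of $X_0$. This is impossible in general for approximations that lie in the ROA of one smooth closed loop, as those of~\cite{khj} do. Convergence in volume to the whole of $X_0$, of both the sets and the closed-loop ROAs, follows (Corollary~\ref{cor:whole}).
\item The rate is optimal. For a finite union of balls that no polynomial controller steers entirely, the least volume lost at degree $k$, with a sufficiently long fixed deadline and a sufficiently small fixed margin, is $e^{-\Theta(k)}$ (Theorem~\ref{thm:lower}). In a planar example the same holds with no deadline or margin, and our bounds are also sharp in the resolution parameter: up to a constant for the gain of the controller and up to a logarithm for its degree (Theorem~\ref{thm:example}).
\end{itemize}

The method uses occupation measures with a \emph{negative} discount factor. A solution of the SDP need not consist of moments of measures. Applying it to a high power of a polynomial kernel nevertheless gives a true density, which satisfies the Liouville equation up to an error bounded by a multiple of the density itself. The negative discount factor absorbs this error. The density is at most one on the boundary of the constraint set and exponentially large on $K$, so only an exponentially small part of $K$ can be lost.

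Several ingredients are borrowed. Control measures come from~\cite{mvtt,khj}. Divergence inequalities as certificates, and controllers as quotients of densities, are due to Rantzer and coauthors~\cite{rantzer,ppr,pr}. Growing time weights appear in~\cite{rv}. The smoothing error is a commutator as in~\cite{dl}. Kernels and reweighting by squares are known tools for static sum-of-squares (SOS) problems~\cite{bks,ff}, as is the approximation of square roots~\cite{br}. The determinant objective is that of optimal experimental design~\cite{kw}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:occ} describes the occupation measures. The SDP is set up in Section~\ref{sec:sdp} and the controller is extracted in Section~\ref{sec:extraction}. Section~\ref{sec:inner} contains the inner approximations and the main theorem, and Section~\ref{sec:lower} the lower bounds. Two approximation lemmas are proved in the appendices.

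\subsection{Notation}
The norm $|\cdot|$ is Euclidean on $\R^n$ and Hermitian on $\mathbb{C}^n$, while $w\cdot w'=\sum_jw_jw_j'$ is always bilinear. We put $Q=[-1,1]^n$. For $S\subset\R^n$, the set $N_r(S)$ consists of the points of $\mathbb{C}^n$ at distance at most $r$ from $S$. Lebesgue outer measure is written $\vol$, and $\R[y]_k$ is the space of real polynomials of degree at most $k$. Linear functionals on this space act on the variable $y$ and are extended to complex polynomials by linearity. The letters $c$ and $C$ stand for positive constants that depend only on the problem data of Section~\ref{sec:problem} and may change from line to line. Numbered constants are fixed.

\section{Problem description}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+G(x)u,\qquad u\in U:=[0,1]^m,
\end{equation}
where $f$ and the columns $G_1,\ldots,G_m$ of $G$ are polynomial vector fields on $\R^n$. Other boxes reduce to $U$ by an affine change of the input. The state constraint set and the target set are
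\[
X=\{x\in\R^n: g_X(x)>0\},\qquad X_T=\{x\in\R^n: g_T(x)>0\},
\]
with polynomials $g_X$ and $g_T$. The following is the only assumption of the paper.

\begin{assumption}\label{as:main}
The set $X$ is bounded and $\emptyset\ne X_T\subset X$.
\end{assumption}

After scaling the state and multiplying $g_X$ and $g_T$ by positive numbers, we may suppose that $X\subset\{|x|<1/2\}$ and that $g_X$ and $g_T$ are $1$-Lipschitz on $Q$. In particular $\vol X\le1$. Let $d_0$ be the largest degree of the data. Let $V\ge1$ bound the norm, and $\Lambda$ the Lipschitz constant, of $x\mapsto f(x)+G(x)u$ on $Q$, for all $u\in U$.

We say that a trajectory \emph{succeeds with deadline $\tau\ge0$ and margin $\delta\in(0,1]$} if, for some $t_1\in[0,\tau]$,
\begin{equation}\label{eq:success}
g_X(x(t))\ge\delta\quad\forall\,t\in[0,t_1],\qquad g_T(x(t_1))\ge\delta .
\end{equation}
Let $X_0(\tau,\delta)$ be the set of initial states from which some measurable input with values in $U$ produces such a trajectory. The ROA is
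\[
X_0=\bigcup_{\tau,\delta}X_0(\tau,\delta).
\]
Applying the same input to two initial states, Gronwall's inequality gives
\begin{equation}\label{eq:gronwall}
x'\in X_0(\tau,\delta),\quad |x-x'|\le\tfrac12\delta e^{-\Lambda\tau}\quad\Longrightarrow\quad x\in X_0(\tau,\delta/2).
\end{equation}
Hence $X_0$ is open and each of its compact subsets lies in some $X_0(\tau,\delta)$.

A \emph{controller} is a $C^1$ map $u:X\to U$, so controllers are admissible by definition. Its closed-loop vector field is $\bar f:=f+Gu$. The sets $X_0^u(\tau,\delta)$ and $X_0^u$ are defined as above, using only the trajectories of $\dot x=\bar f(x)$.

The design has three steps:
\begin{enumerate}
\item Solve one moment relaxation of the Liouville equation,
\item Convert the solution into polynomial densities and a polynomial controller,
\item Take a superlevel set of the state density as the inner approximation.
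\end{enumerate}
Only the first step is an optimization problem. The design parameters are a resolution $h$, an integer $p$ that sets the lost volume $e^{-p}$, and a growth rate~$\lambda$. They satisfy
\begin{equation}\label{eq:param}
0<h\le h_0,\qquad p\ge\log(1/h),\qquad \lambda_0+1\le\lambda\le1/h .
\end{equation}
We put
\begin{equation}\label{eq:order}
d:=h^{-1}\log(1/h),\qquad k:=\lceil C_0\,p\,d\rceil .
\end{equation}
The constants $h_0\le1/9$, $\lambda_0>0$ and $C_0\ge4d_0$ depend only on the data. Finitely many smallness conditions on $h_0$ arise below, and $\lambda_0$ and $C_0$ are fixed in Section~\ref{sec:extraction}. No constant $c$ or $C$ depends on $h$, $p$ or $\lambda$. By~(\ref{eq:param}), each of $p$, $1/h$ and $k+1$ is at most $C^p$.

\section{Occupation measures}\label{sec:occ}
Let $x(\cdot)$ be a trajectory with input $u(\cdot)$ that satisfies~(\ref{eq:success}) with $t_1>0$. Give it the initial mass $\eta:=\frac12(\delta e^{-\lambda t_1})^{2p}$ and let this mass grow at the rate $2p\lambda$. Its initial, final, occupation and control measures act on a test function $v$ by
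\begin{equation}\label{eq:traj}
\begin{aligned}
\mu_0(v)&=\eta\,v(x(0)), & \mu(v)&=\eta\int_0^{t_1}e^{2p\lambda t}v(x(t))\,dt,\\
\mu_T(v)&=\eta\,e^{2p\lambda t_1}v(x(t_1)),\quad & \sigma_i(v)&=\eta\int_0^{t_1}e^{2p\lambda t}u_i(t)v(x(t))\,dt .
\end{aligned}
\end{equation}
Integrating the derivative of $e^{2p\lambda t}v(x(t))$ yields
\begin{equation}\label{eq:liouville}
\mu_T(v)-2p\lambda\,\mu(v)=\mu_0(v)+\mu(\nabla v\cdot f)+\sum_{i=1}^m\sigma_i(\nabla v\cdot G_i).
\end{equation}
This is the discounted Liouville equation of~\cite{khj} with the discount factor $\beta=-2p\lambda$. The input constraint gives $0\le\sigma_i\le\mu$.

The margin is recorded by the measures $\nu:=g_X^{-2p}\mu$ and $\nu_T:=g_T^{-2p}\mu_T$. The choice of $\eta$ ensures that
\begin{equation}\label{eq:budget}
\nu(1)+\nu_T(1)\le1 .
\end{equation}
Under this normalization, fast trajectories with a large margin may carry much more initial mass than the others.

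\section{Finite-dimensional relaxation}\label{sec:sdp}
Let $\Cone_l$ be the cone of polynomials $s_0+(1-|y|^2)s_1$, where $s_0$ and $s_1$ are SOS and both terms have degree at most $l$. Note that $\Cone_l\,\Cone_{l'}\subset\Cone_{l+l'}$. The cone $\Cone_l(g)$ is obtained by allowing a third term $g\,s_2$ of degree at most $l$, with $s_2$ SOS.

The unknowns are linear functionals $\nu,\nu_T$ on $\R[y]_{2k}$ and $\mu,\mu_T,\mu_0,\sigma_1,\ldots,\sigma_m$ on $\R[y]_k$, that is, truncated moment vectors. Let $M(\mu)$ be the matrix of the form $(s,s')\mapsto\mu(ss')$ in the monomial basis of $\R[y]_{\lfloor k/4\rfloor}$. Its size $D$ is at most $(k+1)^n$. The relaxation of order $k$ is
\begin{equation}\label{eq:sdp}
\begin{array}{rll}
\sup & \det M(\mu)\\[1mm]
\mathrm{s.t.} & \text{equation (\ref{eq:liouville})} & \forall\,v\in\R[y]_{k-d_0},\\[1mm]
& \mu(v)=\nu(g_X^{2p}v),\quad \mu_T(v)=\nu_T(g_T^{2p}v) & \forall\,v\in\R[y]_k,\\[1mm]
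& \mu_0,\ \sigma_i,\ \mu-\sigma_i\ge0\ \text{ on }\Cone_k & \forall\,i\in\{1,\ldots,m\},\\[1mm]
& \nu\ge0\text{ on }\Cone_{2k}(g_X),\quad \nu_T\ge0\text{ on }\Cone_{2k}(g_T),\\[1mm]
& \nu(1)+\nu_T(1)\le1 .
\end{array}
\end{equation}
The positivity constraints are the usual moment and localizing matrix inequalities, and they imply $\mu\ge0$ on $\Cone_k$. Since $(\det M)^{1/D}$ is concave and semidefinite representable on positive semidefinite matrices~\cite{bn}, problem~(\ref{eq:sdp}) is an SDP. The measures~(\ref{eq:traj}) are feasible for it.

Exact optimality is not needed. By a \emph{solution} we mean a feasible point at which $\det M(\mu)$ is at least half of the supremum. The purpose of the objective is that one solution accounts for all successful trajectories at once.

\begin{lemma}\label{lem:det}
The supremum in~(\ref{eq:sdp}) is finite and positive. If $\mu$ belongs to a solution and $\mu'$ to any feasible point, then $M(\mu')\preceq 6D\,M(\mu)$.
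\end{lemma}
\begin{proof}
Since $1-y_j^2\in\Cone_2$, we have $1-y^{2\alpha}\in\Cone_{2|\alpha|}$ by telescoping, and therefore $1\pm y^\alpha=\frac12(1\pm y^\alpha)^2+\frac12(1-y^{2\alpha})\in\Cone_{2|\alpha|}$. Thus $|\nu(y^\alpha)|\le1$ for monomials of degree at most $k$, and $M(\mu)$ is bounded on the feasible set.

Choose $D$ points of the open set $X_T$ such that no nonzero element of $\R[y]_{\lfloor k/4\rfloor}$ vanishes at all of them. The average of the measures~(\ref{eq:traj}) of short trajectories starting at these points is feasible and has a positive definite matrix. So the supremum is positive.

Let $\ell_1\ge\cdots\ge\ell_D\ge0$ be the eigenvalues of $M(\mu)^{-1/2}M(\mu')M(\mu)^{-1/2}$. The convex combination of the two feasible points with weights $1-1/D$ and $1/D$ is feasible. Hence
\[
2\ge\prod_{j=1}^D\Big(1-\frac1D+\frac{\ell_j}D\Big)\ge\Big(1-\frac1D\Big)^{D-1}\frac{\ell_1}{D}\ge\frac{\ell_1}{3D}.
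\]
\end{proof}

\section{Controller extraction}\label{sec:extraction}
Fix a solution of~(\ref{eq:sdp}). Its functionals are nonnegative only on the cones above, so every inequality to which we apply them needs an SOS certificate. We first certify a few inequalities in degree $O(d)$ and then multiply $2p$ of them. This is why the order~(\ref{eq:order}) is linear in $p$.

\subsection{Sum-of-squares estimates}
For a complex polynomial $A$ and a real polynomial $B$, write $A\ll B$ \emph{in degree $l$} if there are finite sums
\[
A=\sum_j\omega_jP_j,\qquad B=\sum_jP_j,\qquad P_j\in\Cone_l,\quad \omega_j\in\mathbb{C},\quad|\omega_j|\le1 .
\]
Such relations can be added and scaled by nonnegative numbers. They can also be multiplied, in which case their degrees add. We have $B\ll B$ for $B\in\Cone_l$. If $A\ll B$ in degree $l$ and a functional $\ell$ is nonnegative on $\Cone_l$, then
\begin{equation}\label{eq:dom}
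|\ell(A)|\le\ell(B).
\end{equation}

The first lemma is a form of the classical approximation theorem for analytic functions. It is important here that the degree bound contains no factor $\log(1/r)$.

\begin{lemma}\label{lem:approx}
Let $0<r\le1$ and $0<\varepsilon\le1/2$. Let $\varphi$ be holomorphic near $N_r(Q)$ and real on $Q$. There is a real polynomial $P$ of degree at most $Cr^{-1}\log(1/\varepsilon)$, given by an explicit linear formula in $\varphi$, such that
\[
|\varphi-P|\le\varepsilon\sup_{N_r(Q)}|\varphi|\qquad\text{on } Q\cup N_{cr}(\tfrac12Q).
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

The second lemma turns inequalities that hold on a thin complex neighbourhood of $Q$ into certificates.

\begin{lemma}\label{lem:transfer}
For every $b\ge1$ there is $b'$, depending only on $b$ and $n$, such that the following holds for all sufficiently small $h$. If a complex polynomial $A$ and a real polynomial $B$ of degree at most $bd$ satisfy
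\[
|A|+h^b\le\re B,\qquad |B|\le h^{-b}\qquad\text{on }N_{h/b}(Q),
\]
then $A\ll2B$ in degree $b'd$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Choice of the kernel}
The kernel is a polynomial approximation $q$ of $\varphi(w)=(h^2+w\cdot w)^{-1/2}$. We write $q_z(y):=q(z-y)$.

\begin{lemma}\label{lem:kernel}
There are a constant $C_1\ge1$ and a real polynomial $q$ of degree at most $Cd$ such that $q(w)\ge1/(2h)$ for real $w$ with $|w|\le h$, and such that for every $x\in Q$ the following relations between polynomials in $y$ hold in degree $Cd$:
\begin{enumerate}
\item[(a)] $q_x\ll q_x$;
\item[(b)] $q_z-q_x\ll C_1h^{-1}|z-x|\,q_x$ for $z\in\mathbb{C}^n$ with $|z-x|\le ch$;
\item[(c)] $(\nabla q)(x-y)\cdot(H(x)-H(y))\ll C_1q_x$ for $H\in\{f,G_1,\ldots,G_m\}$;
\item[(d)] $(g(y)-g(x)+h)\,q_x\ll C_1$ and $g(y)\,q_x\ll C_1/h$ for $g\in\{g_X,g_T\}$.
\end{enumerate}
\end{lemma}
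\begin{proof}
Put $R(w):=(h^2+|\re w|^2)^{1/2}$. If $|\im w|\le sh$ with $s\le1/2$, then $|w|\le R$ and
\[
|h^2+w\cdot w-R^2|\le|\im w|^2+2|\re w||\im w|\le(s^2+s)R^2 .
\]
So the principal branch of $\varphi$ is holomorphic there, $|\varphi|\le2/h$, and $|R\varphi-1|\le Cs$. Also $\nabla\varphi=-w\varphi^3$. Apply Lemma~\ref{lem:approx} to $z\mapsto\varphi(4z)$ with $r=h/8$ and $\varepsilon=h^3$. This gives $q$ of degree at most $Cd$ with $|q-\varphi|\le2h^2$ on $N_{ch}(2Q)$. By Cauchy's estimate, $|\nabla q-\nabla\varphi|\le Ch$ on the neighbourhood of half that radius. Since $h\le R\le C$ there, we obtain for a small constant $c_1$ and small $h_0$
\begin{equation}\label{eq:q}
|Rq-1|\le\tfrac1{10},\qquad|\nabla q|\le2R^{-2}\qquad\text{on }N_{2c_1h}(2Q).
\end{equation}
This implies the lower bound on $q$.

Now let $x\in Q$, $y\in N_{c_1h}(Q)$, $0<|z-x|\le c_1h$ and $R=R(x-y)$. Then $\re q_x(y)\ge0.9/R\ge c$ and $|q_x(y)|\le1.1/R\le1.1/h$. On the segment from $x-y$ to $z-y$ the function $R(\cdot)$ stays above $R/2$. The data are Lipschitz on $N_1(Q)$, and $|x-y|\le R$. Hence~(\ref{eq:q}) gives
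\[
\frac{h\,|q_z-q_x|}{|z-x|}\le\frac{Ch}{R^2}\le\frac CR,\qquad
|(\nabla q)(x-y)\cdot(H(x)-H(y))|\le\frac CR,
\]
\[
|(g(y)-g(x)+h)\,q_x|\le C,\qquad |h\,g(y)\,q_x|\le C .
\]
Apply Lemma~\ref{lem:transfer}, with $b$ depending only on the data, to these four polynomials. For the first two take $B$ to be a large constant multiple of $q_x$, and for the last two a large constant. This proves (b), (c) and (d). The choice $A=0$, $B=q_x$ shows that $q_x\in\Cone_{Cd}$, which is (a).
\end{proof}

\subsection{Densities and the controller}
Define $\kappa_x:=(q_x/C_1)^{2p}$ and the polynomials
\begin{equation}\label{eq:rho}
\rho(x):=\mu(\kappa_x),\qquad\rho_i(x):=\sigma_i(\kappa_x),\qquad\rho_T(x):=\mu_T(\kappa_x).
\end{equation}
A product of $2p$ relations from Lemma~\ref{lem:kernel} holds in degree $Cpd$. We take $C_0$ so large that this degree, and the degree of $g^{2p}\kappa_x$ for $g\in\{g_X,g_T\}$, are at most $k/2$.

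\begin{lemma}\label{lem:density}
There is a radius $r=ch/p\le1$ such that, for all $x\in Q$:
\begin{enumerate}
\item[(a)] $0<\rho(x)\le h^{-2p}$ and $0\le\rho_i(x)\le\rho(x)$;
\item[(b)] $\rho(x)\le1$ if $g_X(x)\le h$, and $\rho_T(x)\le1$ if $g_T(x)\le h$;
\item[(c)] $|\rho(z)-\rho(x)|\le\frac12\rho(x)$ and $|\rho_i(z)|\le\frac32\rho(x)$ for $z\in\mathbb{C}^n$ with $|z-x|\le r$;
\item[(d)] $\dv\big(\rho f+\sum_i\rho_iG_i\big)\ge(2p\lambda-Cp)\rho-\rho_T$ at $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The polynomial $\kappa_x$ is the square of a nonzero polynomial of degree at most $k/4$, and $M(\mu)\succ0$. This gives $\rho(x)>0$ and $0\le\rho_i(x)\le\rho(x)$. By Lemma~\ref{lem:kernel}(d), $g_X^{2p}\kappa_x\ll h^{-2p}$. Now use~(\ref{eq:dom}) and $\nu(1)\le1$.

(b) Suppose that $t:=h-g_X(x)\ge0$. Each polynomial $g_X^j\kappa_x$, $0\le j\le 2p$, is a square or $g_X$ times a square, so $\nu$ is nonnegative on it. The binomial formula and Lemma~\ref{lem:kernel}(d) give
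\[
\rho(x)=\nu(g_X^{2p}\kappa_x)\le\nu\big((g_X+t)^{2p}\kappa_x\big)\le\nu(1)\le1 .
\]
The same argument applies to $\rho_T$, with $\nu_T$ and $g_T$.

(c) Expand $q_z^{2p}=(q_x+(q_z-q_x))^{2p}$. Lemma~\ref{lem:kernel}(a) and (b) yield
\[
\kappa_z-\kappa_x\ll\big((1+C_1|z-x|/h)^{2p}-1\big)\kappa_x .
\]
For $|z-x|\le ch/p$ the numerical factor is at most $1/2$. Apply~(\ref{eq:dom}) to $\mu$ and to~$\sigma_i$.

(d) For $H\in\{f,G_1,\ldots,G_m\}$ let $E_H(y):=\nabla_x\kappa_x(y)\cdot(H(x)-H(y))$. By Lemma~\ref{lem:kernel}(a) and (c), $E_H\ll2pC_1\kappa_x$. Use~(\ref{eq:liouville}) with $v=\kappa_x$ and note that $\nabla_y\kappa_x=-\nabla_x\kappa_x$. This gives
\begin{align*}
\dv\Big(\rho f+\sum_i\rho_iG_i\Big)={}&2p\lambda\rho+\mu_0(\kappa_x)-\rho_T\\
&+\mu(E_f)+\sum_i\sigma_i(E_{G_i})+\rho\dv f+\sum_i\rho_i\dv G_i .
\end{align*}
We have $\mu_0(\kappa_x)\ge0$. By~(\ref{eq:dom}) and (a), the second line is at most $Cp\rho$ in absolute value.
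\end{proof}

The rational functions $\hat u_i:=\rho_i/\rho$ already form a controller. By Lemma~\ref{lem:density}(c) they are holomorphic near $N_r(Q)$ and bounded by $3$ on it. Let $P_i$ be the polynomial that Lemma~\ref{lem:approx} associates with $\hat u_i$ for $\varepsilon=h/3$. The extracted controller is
\begin{equation}\label{eq:u}
u_i:=\frac{P_i+h}{1+2h},\qquad i=1,\ldots,m .
\end{equation}
Its degree is at most $Cr^{-1}\log(3/h)\le Cpd$. None of the constants of this section depends on $C_0$, so we can now fix $C_0$ such that also $\deg u\le k$.

\begin{lemma}\label{lem:controller}
The polynomial map~(\ref{eq:u}) takes values in $U$ on $Q$. There is a constant $\lambda_0$, depending only on the data, such that on $X$
\[
|\nabla u_i|\le Cp/h,\qquad|\dv\bar f|\le Cp/h,\qquad \dv(\rho\bar f)\ge2p(\lambda-\lambda_0)\rho-\rho_T .
\]
\end{lemma}
\begin{proof}
On $Q$ we have $0\le\hat u_i\le1$ and $|P_i-\hat u_i|\le h$, so $0\le u_i\le1$. On $N_{cr}(\frac12Q)$ we have $|u_i-\hat u_i|\le8h$. Since $X\subset\frac12Q$ and $r=ch/p$, Cauchy's estimate and Lemma~\ref{lem:density}(c) give, on $X$,
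\[
|\nabla(u_i-\hat u_i)|\le Cp,\qquad|\nabla\hat u_i|\le Cp/h,\qquad|\nabla\rho|\le C(p/h)\rho .
\]
The first two claimed bounds follow, and so does $|\dv(\rho\,G(u-\hat u))|\le Cp\rho$. Finally $\rho\bar f=\rho f+\sum_i\rho_iG_i+\rho\,G(u-\hat u)$, so the last bound follows from Lemma~\ref{lem:density}(d).
\end{proof}

This fixes $\lambda_0$ in~(\ref{eq:param}). The lower bound on $\lambda$ was not used in this section beyond $\lambda\ge1$.

\section{Inner approximations}\label{sec:inner}
We show that the closed loop rarely fails where $\rho$ is large, and that $\rho$ is large wherever some input succeeds with a margin.

\begin{lemma}\label{lem:flow}
For all $\tau\ge0$ and $W\ge2$,
\[
\vol\big(\{x\in X:\rho(x)\ge W\}\setminus X_0^u(\tau,h)\big)\le\frac2W\bigg[\Big(\frac{e^{-(\lambda-\lambda_0)\tau}}{h}\Big)^{2p}+\frac Ch\bigg].
\]
\end{lemma}
\begin{proof}
Call the set on the left $E$. It is Borel, since $X_0^u(\tau,h)$ is closed. Let $\phi_t$ be the flow of $\bar f$ and $J_t>0$ its Jacobian determinant. Put $\psi:=\rho-1$ and $\gamma:=2p(\lambda-\lambda_0)\ge2p$.

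For $x\in E$ let $t^*(x)$ be the smaller of $\tau$ and the first time at which $\psi(\phi_t(x))=0$. By Lemma~\ref{lem:density}(b), the trajectory stays in the compact set $\{g_X\ge h\}$ on $[0,t^*(x)]$. Since $x\notin X_0^u(\tau,h)$, it satisfies $g_T<h$ on this interval, and hence $\rho_T\le1$. Along it, Lemma~\ref{lem:controller} gives
\[
\dv(\psi\bar f)=\dv(\rho\bar f)-\dv\bar f\ge\gamma\psi-Cp/h .
\]
Because $\frac{d}{dt}[\psi(\phi_t)J_t]=\dv(\psi\bar f)(\phi_t)\,J_t$, it follows that
\[
\frac d{dt}\big[e^{-\gamma t}\psi(\phi_t(x))J_t(x)\big]\ge-\frac{Cp}h\,e^{-\gamma t}J_t(x).
\]
Integrate over $[0,t^*(x)]$. At the endpoint, $\psi$ vanishes if $t^*(x)<\tau$ and is at most $h^{-2p}$ otherwise. With $\mathbb{I}$ denoting an indicator,
\[
\frac W2\le\psi(x)\le h^{-2p}e^{-\gamma\tau}J_\tau(x)\,\mathbb{I}_{\{t^*(x)=\tau\}}+\frac{Cp}h\int_0^{t^*(x)}e^{-\gamma t}J_t(x)\,dt .
\]
For each $t$, the flow $\phi_t$ maps $\{x\in E:t^*(x)\ge t\}$ injectively into $X$. The integral of $J_t$ over this set is therefore at most $\vol X\le1$. Integrating the last display over $E$ and using $p/\gamma\le1/2$ proves the claim.
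\end{proof}

\begin{lemma}\label{lem:large}
There is a constant $c_2\in(0,1]$ such that, whenever $\delta\ge2h$,
\[
\rho(x)\ge\big(c_2\,\delta e^{-\lambda\tau}/h\big)^{2p}\qquad\forall\,x\in X_0(\tau,\delta).
\]
\end{lemma}
\begin{proof}
Take a successful trajectory from $x$ and prolong it for the time $h/V$ with any admissible input. During this time the state moves by at most $h\le\delta/2$. So the prolonged trajectory satisfies~(\ref{eq:success}) with margin $\delta/2$ and some $t_1\in[h/V,\tau+h]$. Let $\mu'$ be its occupation measure~(\ref{eq:traj}). Since $\lambda h\le1$, its initial mass satisfies $\eta\ge\frac12(\frac12\delta e^{-\lambda\tau-1})^{2p}$.

For $t\le h/V$ the trajectory is within distance $h$ of $x$, where $q_x\ge1/(2h)$. As $\kappa_x$ is the square of a polynomial of degree at most $k/4$, Lemma~\ref{lem:det} gives
\[
\rho(x)\ge\frac{\mu'(\kappa_x)}{6D}\ge\frac{h}{6DV}\,\eta\,(2C_1h)^{-2p}.
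\]
It remains to note that $D/h\le(k+1)^n/h\le C^p$.
\end{proof}

For a constant $\theta\ge2$ we define the inner approximation
\begin{equation}\label{eq:XI}
\XI:=\{x\in X:\rho(x)\ge\theta^{2p}\}.
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main} there are constants $h_0,\lambda_0,\theta,C_0,C_2$, depending only on the data, with the following property. Let $h,p,\lambda$ satisfy~(\ref{eq:param}), and take any solution of the SDP~(\ref{eq:sdp}) of order
\[
k=\lceil C_0\,p\,h^{-1}\log(1/h)\rceil .
\]
Then~(\ref{eq:u}) is a polynomial controller of degree at most $k$ with $|\nabla u_i|\le Cp/h$ on $X$, the polynomial $\rho$ has degree at most $k$, and:
\begin{enumerate}
\item[(i)] $\vol(\XI\setminus X_0^u)\le e^{-p}$;
\item[(ii)] $\XI\subset X_0$;
\item[(iii)] $X_0(\tau,\delta)\subset\XI$ for all $\tau,\delta$ such that $\delta e^{-\lambda\tau}\ge C_2h$;
\item[(iv)] for all such $\tau,\delta$,
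\[
\vol\big(X_0(\tau,\delta)\setminus X_0^u(\tau',h)\big)\le e^{-p},\qquad\text{where }\ \tau'=\frac{\lambda\tau+\log(C_2/\delta)}{\lambda-\lambda_0}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The degrees, admissibility and the gradient bound were established in Section~\ref{sec:extraction}.

(i) Put $\tau_h:=\log(1/h)$, so that $e^{-(\lambda-\lambda_0)\tau_h}\le h$. Lemma~\ref{lem:flow} with $W=\frac12\theta^{2p}$ gives
\begin{equation}\label{eq:small}
\vol\big(\{x\in X:\rho(x)\ge\tfrac12\theta^{2p}\}\setminus X_0^u(\tau_h,h)\big)\le4\theta^{-2p}(1+C/h)\le(C_3/\theta)^{2p},
\end{equation}
with a constant $C_3$ independent of $\theta$. For $\theta\ge2C_3$ the right-hand side is at most $e^{-p}$.

(ii) Let $x\in\XI$, and let $B\subset\R^n$ be the ball with centre $x$ and radius $\min\{r,\frac12h^{1+\Lambda}\}$. By Lemma~\ref{lem:density}(b), $g_X(x)>h$, so $B\subset X$. By Lemma~\ref{lem:density}(c), $\rho\ge\frac12\theta^{2p}$ on $B$. Moreover $\vol B\ge C_4^{-2p}$ with a constant $C_4$ independent of $\theta$, because $p$ and $1/h$ are at most $e^p$. Fix $\theta>\max\{2,2C_3,C_3C_4\}$. Then $\vol B$ exceeds the bound~(\ref{eq:small}), so $B$ contains a point $x'\in X_0^u(\tau_h,h)\subset X_0(\tau_h,h)$. Since $|x-x'|\le\frac12he^{-\Lambda\tau_h}$, implication~(\ref{eq:gronwall}) gives $x\in X_0$.

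(iii) Put $C_2:=\theta/c_2\ge2$. If $\delta e^{-\lambda\tau}\ge C_2h$, then $\delta\ge2h$. Lemma~\ref{lem:large} shows that on $X_0(\tau,\delta)$
\[
\rho\ge W:=(c_2\delta e^{-\lambda\tau}/h)^{2p}\ge\theta^{2p}.
\]

(iv) With this $W$, the definition of $\tau'$ says that $(e^{-(\lambda-\lambda_0)\tau'}/h)^{2p}=W\theta^{-2p}$. By Lemma~\ref{lem:flow} the volume in question is at most $2\theta^{-2p}(1+C/h)$, which is at most $e^{-p}$ as in~(\ref{eq:small}).
\end{proof}

\subsection{Convergence}
Keeping $h$ fixed and increasing $p$ gives the exponential rate~(\ref{eq:intro}). The controller can also be made to meet any deadline that open-loop inputs meet strictly.

\begin{corollary}\label{cor:exp}
Let $K\subset X_0$ be compact. Let $\bar\tau$ be such that every state in $K$ can be steered to $X_T$, within $X$, in a time less than $\bar\tau$; a finite $\bar\tau$ with this property always exists. There are $h$, $\lambda$ and $a>0$ such that, for all sufficiently large $k$, a relaxation~(\ref{eq:sdp}) of order at most $k$ yields a polynomial controller $u$ of degree at most $k$ and a set $\XI$ with
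\[
K\subset\XI\subset X_0,\qquad\vol(\XI\setminus X_0^u)\le e^{-ak},\qquad\vol\big(K\setminus X_0^u(\bar\tau,h)\big)\le e^{-ak}.
\]
\end{corollary}
\begin{proof}
By~(\ref{eq:gronwall}) and compactness, $\bar\tau$ exists and $K\subset X_0(\tau,\delta)$ for some $\tau<\bar\tau$ and $\delta>0$. The time $\tau'$ of Theorem~\ref{thm:main} tends to $\tau$ as $\lambda\to\infty$. Fix $\lambda\ge\lambda_0+1$ with $\tau'\le\bar\tau$, and then $h\le\min\{h_0,1/\lambda,\delta e^{-\lambda\tau}/C_2\}$. Apply the theorem with $p=\lfloor k/(C_0d)\rfloor$ and take $a=1/(2C_0d)$.
\end{proof}

For a fixed system and a fixed $K$, a lost volume $\varepsilon$ is thus achieved with $O(\log^n(1/\varepsilon))$ moments.

Letting $h$ decrease recovers the whole ROA. Fix $\lambda=\lambda_0+1$ and let
\[
\omega(s):=\vol\Big(X_0\setminus\bigcup_{\delta e^{-\lambda\tau}\ge s}X_0(\tau,\delta)\Big)
\]
be the volume of the states that need a long time or a small margin. Each compact subset of the bounded open set $X_0$ lies in the union for small $s$. Hence $\omega(s)\to0$ as $s\to0$.

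\begin{corollary}\label{cor:whole}
Take $\lambda=\lambda_0+1$, $p=\lceil\log(1/h)\rceil$ and $h\to0$, so that the order is $O(h^{-1}\log^2(1/h))$. Then every compact subset of $X_0$ is eventually contained in $\XI\subset X_0$, and
\[
\vol(X_0\setminus\XI)\le\omega(C_2h)\to0,\qquad\vol(X_0\setminus X_0^u)\le\omega(C_2h)+h\to0 .
\]
\end{corollary}
\begin{proof}
Combine (i), (ii) and (iii) of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
One sequence of controllers can serve all compact subsets at a rate arbitrarily close to exponential. Let $\varepsilon_k\to0$ with $\varepsilon_k\ge k^{-1/2}$. Take $\lambda=\lambda_0+1$ and $p=\lceil k\varepsilon_k\rceil$, and define $h$ by $2C_0d\varepsilon_k=1$. For large $k$, conditions~(\ref{eq:param}) hold and the order is at most $k$. Since $h\to0$, every compact $K\subset X_0$ eventually satisfies $\vol(K\setminus X_0^u)\le e^{-k\varepsilon_k}$.
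\end{remark}

\section{Optimality of the rate}\label{sec:lower}
The bounds of this section apply to all polynomial controllers, however they are computed. We use Bernstein's inequality~\cite{devore}: a univariate polynomial $P$ of degree at most $k$ with $|P|\le1$ on $[-1,1]$ satisfies $|P'(t)|\le k/\sqrt{1-t^2}$ for $|t|<1$.

\subsection{General systems}
For $K\subset X_0$ let $\ell_k(\tau,\delta)$ be the infimum of $\vol(K\setminus X_0^u(\tau,\delta))$ over the polynomial controllers $u$ of degree at most $k$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{as:main} hold and let $K\subset X_0$ be a finite union of closed balls of positive radius. Suppose that no polynomial controller $u$ satisfies $K\subset X_0^u$. Then for every sufficiently large $\tau$ and every sufficiently small $\delta$ there are $a,a'>0$ such that
\[
e^{-a'k}\le\ell_k(\tau,\delta)\le e^{-ak}\qquad\text{for all large }k .
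\]
The lower bound holds for every $\tau$ and $\delta$.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:exp} gives the upper bound for $\tau\ge\bar\tau$ and $\delta\le h$.

Let $u$ be a polynomial controller of degree at most $k$, with $k\ge1$. If $g_X(x)\ge\delta/2$, the open ball of radius $\delta/2$ about $x$ lies in $X$. Bernstein's inequality for $2u_i-1$ on its diameters gives $|\nabla u_i(x)|\le k/\delta$. The derivative of $\bar f$ is thus bounded by $L:=Ck/\delta$ on $\{g_X\ge\delta/2\}$.

Put $s:=\frac14\delta e^{-L\tau}$. If $x'\in X_0^u(\tau,\delta)$ and $|x-x'|\le s$, Gronwall's inequality keeps the closed-loop trajectory of $x$ within $\delta/4$ of that of $x'$ until the latter succeeds. Hence $x\in X_0^u$. By hypothesis there is a point $x\in K\setminus X_0^u$. The ball of radius $s$ about it is then disjoint from $X_0^u(\tau,\delta)$. Its intersection with $K$ has volume at least $c_Ks^n$, where $c_K>0$ depends only on $K$. This proves the lower bound.
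\end{proof}

\subsection{A planar example}
Theorem~\ref{thm:lower} counts trajectories that are late or have too small a margin as lost. The next example needs no such convention, and it also tests the dependence on $h$. Consider
\[
\dot x_1=1,\qquad\dot x_2=2u-1,\qquad u\in[0,1],
\]
with $g_X=4-|x|^2$ and $g_T=-g_+g_-$, where $g_\pm=\frac12-x_1^2-(x_2\mp1)^2$. The target is the union of two open discs of radius $1/\sqrt2$ centred at $(0,\pm1)$. We do not apply the normalization of Section~\ref{sec:problem}, which only changes constants. For $0<s\le1/40$ let
\[
K_s:=[-2s,-s]\times[-4s,4s].
\]

\begin{theorem}\label{thm:example}
In this example $K_s\subset X_0(1,s)$. Every controller with $|\partial u/\partial x_2|\le L$ on $[-\frac14,\frac14]^2$ satisfies
\[
\vol(K_s\setminus X_0^u)\ge2s^2e^{-6sL}.
\]
For a polynomial controller of degree at most $k$ one may take $L=k$.
\end{theorem}
\begin{proof}
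Let $x\in K_s$. By symmetry assume $x_2\ge0$, so that $t:=x_2-x_1\in[s,6s]$. The input $u=1$ leads to $(\frac12,\frac12+t)$ in time less than one, with $g_X\ge1$ on the way. At this point $g_+=t-t^2\ge s/2$ and $-g_-\ge2$. Hence $x\in X_0(1,s)$.

Now follow the closed-loop trajectories from $K_s$ until they reach the line $x_1=s$. This takes time at most $3s$. Meanwhile $|x_2|\le7s<1/4$, so they stay in $[-\frac14,\frac14]^2$ and do not meet the target. Fix the initial value of $x_1$. The map from the initial to the final value of $x_2$ is $e^{6sL}$-Lipschitz. It sends $4s$ to a value at least $s$, and $-4s$ to a value at most $-s$. The preimage of $[-s,s]$ in $[-4s,4s]$ therefore has measure at least $2se^{-6sL}$.

The corresponding trajectories have entered the wedge $\{x_1\ge|x_2|\}$. No input can leave this wedge, and it is disjoint from the target. Integration over the initial value of $x_1$ gives the volume bound. The last statement is Bernstein's inequality for $2u-1$ on the vertical segments $\{x_1\}\times[-1,1]\subset X$, $|x_1|\le1/4$.
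\end{proof}

No controller steers all of $K_s$, although $K_s\subset\XI$ for small $h$. Let $s$ be small and $p\ge4\log(1/s)$. By Theorem~\ref{thm:example}, a loss of at most $e^{-p}$ on $K_s$ requires both the gain and the degree to be at least $p/(12s)$. Theorem~\ref{thm:main} with $h=cs$ achieves this loss with gain $O(p/s)$ and degree $O(ps^{-1}\log(1/s))$.

\section{Conclusion}
For polynomial input-affine systems with box inputs and with bounded constraint and target sets given by strict polynomial inequalities, polynomial feedback of degree $k$ need lose only an exponentially small volume of any fixed compact subset of the ROA. In general no faster rate is possible. One moment relaxation with a negative discount factor attains this rate and also provides an inner approximation that contains the subset.

The results have the following limits. They concern the relaxation~(\ref{eq:sdp}) and the extraction~(\ref{eq:u}), and do not decide whether the unmodified procedure of~\cite{khj} converges. The exponent depends on the compact subset, and for the whole ROA our bound is governed by the function $\omega$. The set $\XI$ lies in $X_0$ exactly, but in $X_0^u$ only up to the volume $e^{-p}$; by Theorem~\ref{thm:example} some exceptional set is unavoidable.

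The constants of Theorem~\ref{thm:main} can be traced through the proofs, but they depend on the state dimension and have not been optimized. The analysis assumes exactly feasible moment vectors, whose entries may span many orders of magnitude, and we report no numerical experiments. It remains open whether the factor $\log(1/h)$ in the order can be removed.

\section*{Appendix A}
This appendix proves Lemma~\ref{lem:approx}. We use two classical facts about $2\pi$-periodic functions with the supremum norm~\cite{devore}.
\begin{itemize}
\item The de la Vall\'ee Poussin operator $\mathcal{V}_l$ is convolution with a real even trigonometric polynomial of degree less than $2l$. It has norm at most $3$ and fixes the trigonometric polynomials of degree at most $l$.
\item By the Jackson--Favard inequality, a complex-valued $C^j$ function $\Psi$ lies within $\pi l^{-j}\|\Psi^{(j)}\|$ of the trigonometric polynomials of degree at most $l$.
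\end{itemize}
Suppose that $\Psi$ is periodic, holomorphic and bounded by one on $|\im\vartheta|\le s$. Then $\|\Psi^{(j)}\|\le j!\,s^{-j}$ on the real line. The choice $j=\lfloor ls/e\rfloor$ gives
\begin{equation}\label{eq:vp}
\|\Psi-\mathcal{V}_l\Psi\|\le4\pi e^{-j}\le Ce^{-ls/e}.
\end{equation}

We may assume $|\varphi|\le1$ on $N_r(Q)$. Put $s:=r/(4\sqrt n)$ and $\Phi(\vartheta):=\varphi(\cos\vartheta_1,\ldots,\cos\vartheta_n)$. Since $|\cos\zeta-\cos\re\zeta|\le2|\im\zeta|$ for $|\im\zeta|\le1$, the function $\Phi$ is holomorphic and bounded by one where all $|\im\vartheta_j|\le2s$. Let $\mathcal{V}^{(j)}$ be $\mathcal{V}_l$ acting on the $j$-th variable. The function $\mathcal{V}^{(1)}\cdots\mathcal{V}^{(n)}\Phi$ is a real trigonometric polynomial that is even in each variable. So it equals $P(\cos\vartheta_1,\ldots,\cos\vartheta_n)$ for a real polynomial $P$ of degree at most $2nl$.

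Convolution in the real directions commutes with imaginary shifts. On each torus on which $\im\vartheta$ is constant with all $|\im\vartheta_j|\le s$, we may therefore apply~(\ref{eq:vp}) to the terms of
\[
I-\mathcal{V}^{(1)}\cdots\mathcal{V}^{(n)}=\sum_{j=1}^n\mathcal{V}^{(1)}\cdots\mathcal{V}^{(j-1)}\big(I-\mathcal{V}^{(j)}\big).
\]
This gives $|\varphi-P|\le Ce^{-clr}$ on the image of $\{|\im\vartheta_j|\le s\ \forall j\}$ under the cosine map. The image contains $Q$. It also contains $N_{cr}(\frac12Q)$, because $\arccos$ is holomorphic with bounded derivative near $[-\frac12,\frac12]$. Taking $l=\lceil Cr^{-1}\log(1/\varepsilon)\rceil$ completes the proof.

\section*{Appendix B}
This appendix proves Lemma~\ref{lem:transfer}. Here constants and the smallness of $h$ depend only on $b$ and $n$.

We first show that a real polynomial $P$ of degree at most $bd$ belongs to $\Cone_{Cd}$ if
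\begin{equation}\label{eq:pos}
\re P\ge h^b,\qquad|P|\le2h^{-b}\qquad\text{on }N_{h/b}(Q).
\end{equation}
The principal root $\varphi:=(P-h^b/2)^{1/2}$ is holomorphic near $N_{h/b}(Q)$ and real on $Q$, and $|\varphi|^2\le3h^{-b}$ on $N_{h/b}(Q)$. Lemma~\ref{lem:approx} with $\varepsilon=h^{2b+2n+2}$ gives a real polynomial $S$ of degree at most $Cd$ such that
\[
E:=P-h^b/2-S^2\quad\text{satisfies}\quad\sup_Q|E|\le9\varepsilon h^{-b}\le h^{b+2n+1}.
\]
Expand $E=\sum_\alpha e_\alpha T_\alpha$ in the products $T_\alpha(y)=\prod_jT_{\alpha_j}(y_j)$ of Chebyshev polynomials. Only indices with $\sum_j\alpha_j\le\deg E\le Cd$ occur, and for small $h$ there are at most $h^{-2n}$ of them. Each coefficient is at most $2^n\sup_Q|E|$ in absolute value. Hence $\sum_\alpha|e_\alpha|\le2^nh^{b+1}\le h^b/2$.

For $l\ge1$ we have $1-T_l(t)^2=(1-t^2)\,T_l'(t)^2/l^2$, and $1-y_j^2\in\Cone_2$. Therefore
\[
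1\pm T_l(y_j)=\tfrac12\big(1\pm T_l(y_j)\big)^2+\tfrac12\big(1-T_l(y_j)^2\big)\in\Cone_{2l}.
\]
So $T_l(y_j)\ll1$, and by multiplication $T_\alpha\ll1$ in degree $2\deg E$. Taking real parts in this relation shows that $1\pm T_\alpha\in\Cone_{2\deg E}$. It follows that $h^b/2+E\in\Cone_{Cd}$, and thus $P=S^2+h^b/2+E\in\Cone_{Cd}$.

Now write $A=A_1+\mathrm{i}A_2$ with real polynomials $A_1$ and $A_2$. Then $|A_j(y)|\le\frac12(|A(y)|+|A(\bar y)|)$. The set $N_{h/b}(Q)$ and the function $\re B$ are invariant under conjugation, so $|A_j|+h^b\le\re B$ on this set. The four polynomials $B\pm A_j$ therefore satisfy~(\ref{eq:pos}) and belong to $\Cone_{Cd}$. Since $A_j=\frac12(B+A_j)-\frac12(B-A_j)$, we have $A_j\ll B$. Consequently $A\ll2B$ in degree $Cd$.

\begin{thebibliography}{99}

\bibitem{br} F. Bach, A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. SIAM J. Optimization, 33, 2023.

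\bibitem{bks} B. Barak, J. A. Kelner, D. Steurer. Rounding sum-of-squares relaxations. ACM Symposium on Theory of Computing, 2014.

\bibitem{bn} A. Ben-Tal, A. Nemirovski. Lectures on modern convex optimization. SIAM, 2001.

\bibitem{clss} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, A. I. Subbotin. Asymptotic controllability implies feedback stabilization. IEEE Trans. Automatic Control, 42, 1997.

\bibitem{devore} R. A. DeVore, G. G. Lorentz. Constructive approximation. Springer, 1993.

\bibitem{dl} R. J. DiPerna, P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. Inventiones Mathematicae, 98, 1989.

\bibitem{ff} K. Fang, H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Mathematical Programming, 190, 2021.

\bibitem{roa} D. Henrion, M. Korda. Convex computation of the region of attraction of polynomial control systems. IEEE Trans. Automatic Control, 59, 2014.

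\bibitem{jp} M. Jones, M. M. Peet. Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828.

\bibitem{kw} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian J. Mathematics, 12, 1960.

\bibitem{inner} M. Korda, D. Henrion, C. N. Jones. Inner approximations of the region of attraction for polynomial dynamical systems. arXiv:1210.3184.

\bibitem{khj} M. Korda, D. Henrion, C. N. Jones. Controller design and region of attraction estimation for nonlinear dynamical systems. arXiv:1310.2213.

\bibitem{khj16} M. Korda, D. Henrion, C. N. Jones. Controller design and value function approximation for nonlinear dynamical systems. Automatica, 67, 2016. arXiv:1503.06650.

\bibitem{khj17} M. Korda, D. Henrion, C. N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. Systems \& Control Letters, 100, 2017. arXiv:1609.02762.

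\bibitem{kv} K. Kunisch, D. V\'asquez-Varas. Smooth approximation of feedback laws for infinite horizon control problems with non-smooth value functions. arXiv:2312.11981.

\bibitem{sicon} J. B. Lasserre, D. Henrion, C. Prieur, E. Tr\'elat. Nonlinear optimal control via occupation measures and LMI relaxations. SIAM J. Control and Optimization, 47, 2008.

\bibitem{liliu} Y. Li, J. Liu. Robustly complete synthesis of memoryless controllers for nonlinear systems with reach-and-stay specifications. arXiv:1802.09082.

\bibitem{mvtt} A. Majumdar, R. Vasudevan, M. M. Tobenkin, R. Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. arXiv:1305.7484.

\bibitem{ppr} S. Prajna, P. A. Parrilo, A. Rantzer. Nonlinear control synthesis by convex optimization. IEEE Trans. Automatic Control, 49, 2004.

\bibitem{pr} S. Prajna, A. Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. SIAM J. Control and Optimization, 46, 2007.

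\bibitem{rv} A. Raghunathan, U. Vaidya. Optimal stabilization using Lyapunov measures. IEEE Trans. Automatic Control, 59, 2014.

\bibitem{rantzer} A. Rantzer. A dual to Lyapunov's stability theorem. Systems \& Control Letters, 42, 2001.

\bibitem{stl} C. Schlosser, M. Tacchi, A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

\bibitem{sontag} E. D. Sontag. Stability and stabilization: discontinuities and the effect of disturbances. arXiv:math/9902026.

\end{thebibliography}

\end{document}
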